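\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem*{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\len}{\operatorname{len}}

\begin{document}
\title{Dynamic Sampling from a Discrete Probability Distribution\\ in Worst-Case Constant Time and in Place}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to select an event, with probability exactly proportional to its rate, from a set of $N$ events that is subject to insertions, deletions and changes of rate. D'Ambrosio, Bodlaender and Barkema obtain expected constant time for sampling and amortized constant time for updates when the total rate is large enough. The best general data structures in the literature also sample in constant time only in expectation.

We show that sampling and updates can both be done in \emph{worst-case} constant time, for any rates between $r_{min}$ and $r_{max}$ and any number of events. The result holds for real rates, and on the word RAM for integer rates. As in the static Alias method, drawing a uniform random number counts as one step.

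We then show that, for $b$-bit rates with $b=O(\log N)$, the same time bounds can be reached in $Nb+O(\log N)$ bits, plus a read-only table of $O(N^\varepsilon)$ bits that does not depend on the rates. If only fair bits are available, no exact method has bounded running time, and the running time of our methods has an optimal tail.
\end{abstract}

\section{Introduction}

\paragraph*{The problem}
A finite set of events is given, each with a positive rate. Events appear, disappear and change their rates, and between these updates we are asked for a random event, chosen with probability proportional to its rate. When there are no updates, Walker's Alias method \cite{Walker,Vose} answers each request exactly and in a fixed number of steps. We ask whether this guarantee can be kept when updates must also take a fixed number of steps, and how much memory it costs.

\paragraph*{An illustrative example}
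Consider the stochastic simulation of a network of chemical reactions \cite{Gillespie}. Each step selects a reaction according to its rate, and then revises the rates of the few reactions that share a species with it. The rates can span many orders of magnitude. When a fast reaction runs out of a reactant, almost all of the total rate vanishes in one update, and reactions that were negligible a moment ago take over.

The usual approach collects rates of similar magnitude in groups, selects a group, and then uses the Acceptance-Rejection method inside it \cite{Slepoy}. D'Ambrosio, Bodlaender and Barkema \cite{DBB} analyze several structures of this kind. Their Tree of Groups needs $O(\log\log(r_{max}/r_{min}))$ time, in expectation for sampling. Their Two Levels Acceptance-Rejection method \cite[Theorem 7]{DBB} has amortized constant update time and expected sampling time
\[
O\left(c+\frac{B\log_c(r_{max}/r_{min})}{R}\right),
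\]
where $c>1$ and $B\ge r_{max}$ are parameters and $R$ is the total rate. This is constant only while $R$ is large.

Other work avoids a condition on $R$. Hagerup, Mehlhorn and Munro \cite{HMM} achieve constant update time and constant expected sampling time with $O(N)$ words, for probabilities that sum to one and for polynomially bounded integer rates. Matias, Vitter and Ni \cite{MVN} treat general rates in $O(\log^*N)$ expected time, which lookup tables reduce to expected constant time. Hafner and Meligrana \cite{HaM} give an exact method for a fixed floating-point format, with expected constant sampling time and amortized constant update time. All these methods repeat a trial until it succeeds, so their sampling time has no upper bound. The Alias method has such a bound, but no efficient way of updating its table is known \cite{Allendorf}.

Menuhin and Naor \cite{MN} point out that this line of work reached neither worst-case constant time nor small space. They obtain worst-case constant time for a restricted family of changing distributions, and use it to sample uniformly from a changing subset of $\{1,\dots,N\}$ with $O(N)$ bits. For the subset problem, Hagerup and Kammer \cite{HK} need $N+O(N\log\log N/\log N)$ bits. For general rates, the smallest structures we know of are static: Bringmann and Larsen \cite{BL} sample in expected constant time with only one bit more than the rates occupy.

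\paragraph*{Our main contributions}
First, we give a data structure in which sampling, insertion, deletion and change of rate all take worst-case constant time (Theorem~\ref{thm:bands}). Sampling is exact, updates are deterministic, and nothing is assumed about the number of events, their total rate or the distribution of the rates. This removes the condition on $R$ and the amortization from the result of \cite{DBB}. It also replaces the expected sampling time of \cite{DBB,HMM,MVN,HaM} by a worst-case bound. To our knowledge, no such structure was known for general rates.

Second, for $N$ rates of $b=O(\log N)$ bits, we obtain the same time bounds with a constant number of words beyond the $Nb$ bits of the rates, and a small read-only table (Theorem~\ref{thm:inplace}). Even counting the table, the overhead is $O(N^\varepsilon)$ bits, against $O(N\log N)$ bits in \cite{HMM}. The case $b=1$ improves the space that \cite{HK,MN} need for uniform sampling.

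Third, we show that with fair bits as the only source of randomness, the running time of both structures has the best possible tail (Theorem~\ref{thm:bits}).

\paragraph*{Organization of this paper}
Section~\ref{sec:problem} fixes the problem and the machine models. Section~\ref{sec:basic} presents three building blocks, and Section~\ref{sec:multi} combines them into our two structures. Section~\ref{sec:bits} deals with the source of randomness, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Statement and Assumptions}
\label{sec:problem}

We maintain an Event Set $\mathbb E$ whose current size is $N$. Event $e$ has rate $r(e)$, and we write
\[
R=\sum_{e\in\mathbb E}r(e),\qquad p(e)=\frac{r(e)}{R}.
\]
Samples are requested only when $R>0$. An insertion returns a pointer to the record of the new event, and later updates name the event by this pointer. Logarithms are to base $2$.

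Our machines have words of $w\ge\log N$ bits, long enough to hold an address, and the usual constant-time operations on words, including multiplication and division. Integers of $O(w)$ bits can then be handled in constant time, including the computation of $\lfloor\log x\rfloor$ \cite{FW}. In one step, the machine can \emph{roll a die}: given a positive $O(w)$-bit integer $d$, it obtains a uniform element of $\{0,\dots,d-1\}$. The Alias method needs the same operation to be exact in bounded time, and a die of word size is also assumed in \cite{HK,MN}. We consider two kinds of rates.

\begin{itemize}
\item In the \emph{word model}, the rates are integers below $2^b$, with $b=O(w)$. We take $r_{min}=1$ and $r_{max}=2^b-1$.
\item In the \emph{real model}, which is the setting of \cite{DBB}, the rates are real numbers in a known interval $[r_{min},r_{max}]$ with $r_{min}>0$. A memory cell can hold a real number. Arithmetic, comparisons, the functions $\lfloor\log x\rfloor$ and $2^j$, and drawing a uniform real number from $[0,1)$ take one step.
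\end{itemize}

\begin{prob}
Maintain $\mathbb E$ so that each of the following takes a number of steps bounded by a constant, for every sequence of operations and every outcome of the random choices:
\begin{itemize}
\item returning an event with distribution exactly $p$;
\item changing the rate of an event;
\item inserting or deleting an event.
\end{itemize}
\end{prob}

We call a solution a \emph{constant-time structure}. In our solutions, sampling uses fresh randomness and leaves the structure unchanged. Each sample therefore has distribution $p$ conditionally on the whole past, even when the updates depend on earlier samples.

We say that a distribution is \emph{available} if we can draw from it, and can also compute its value at any given point, in worst-case constant time. In the word model, the value must be given as a quotient of two $O(w)$-bit integers. A coin with such a bias is tossed by rolling one die.

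\section{Data Structures}
\label{sec:basic}

This section contains a form of the Acceptance-Rejection method that always stops, a constant-time structure for very few events, and a bit vector that can lend part of its memory.

\paragraph*{Dynamic arrays}
An array of $n$ entries that grows and shrinks at its end can be kept in $O(n+1)$ cells, with worst-case constant time for access, growth and shrinkage \cite{Brodnik}. Here, as usual, uninitialized memory can be allocated and released in constant time. We store a set in such an array and let each member remember its position. A member is removed by moving the last entry into its place. Insertion, removal and uniform selection then take worst-case constant time. The structure of Theorem~\ref{thm:inplace} will use only arrays of fixed capacity.

\subsection{The Bounded Acceptance-Rejection method}

If we stop the Acceptance-Rejection method after $m$ rounds and return a draw from some fallback distribution $\nu$, the output is biased towards $\nu$. However, when the total rate is known, we can arrange that the fallback is reached with a fixed probability $\theta$. We can then subtract its contribution $\theta\nu$ from the target in advance. Splitting a target into a main part and a complement is an old idea, found in the acceptance-complement method of Kronmal and Peterson \cite{KP} and, more recently, in \cite{GLMP}. We need the following elementary version.

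Let $p$, $q$ and $\nu$ be distributions on a finite set, and let $\kappa\ge2$ be an integer such that
\begin{equation}
\label{eq:sandwich}
p(e)\le\kappa\,q(e)\quad\text{and}\quad\nu(e)\le\kappa\,p(e)\qquad\text{for all }e.
\end{equation}
Put $m=\lceil2\kappa\ln\kappa\rceil$ and $\theta=(1-\frac1{2\kappa})^m$. In each of at most $m$ rounds, we draw $e$ from $q$, and we stop and return it with probability
\[
\alpha(e)=\frac{p(e)-\theta\,\nu(e)}{2\kappa(1-\theta)\,q(e)}.
\]
If all $m$ rounds fail, we return a draw from $\nu$.

\begin{lemma}[Bounded Acceptance-Rejection]
\label{lem:bar}
Under \eqref{eq:sandwich}, the output has distribution $p$. In particular, if $\kappa$ is a constant, $q$ and $\nu$ are available, and the values of $p$ can be computed in worst-case constant time, then $p$ is available.
\end{lemma}

\begin{proof}
We have $\theta\le\exp(-m/(2\kappa))\le1/\kappa\le1/2$. Hence $\theta\nu\le p$, and
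\[
p'=\frac{p-\theta\nu}{1-\theta}
\]
is a distribution with $p'\le2p\le2\kappa q$. So $\alpha(e)=p'(e)/(2\kappa q(e))$ lies in $[0,1]$ whenever $q(e)>0$, and $p'(e)=0$ whenever $q(e)=0$.

A round returns $e$ with probability $p'(e)/(2\kappa)$. It therefore succeeds with probability exactly $1/(2\kappa)$, and on success its output has distribution $p'$. All rounds fail with probability exactly $\theta$, so the output has distribution $(1-\theta)p'+\theta\nu=p$.

For constant $\kappa$, the number $m$ is constant and $\theta$ is a fixed rational number. In the word model, $\alpha(e)$ is thus a quotient of $O(w)$-bit integers.
\end{proof}

By this lemma, it is enough to maintain the exact total $R$ and two distributions that need to be right only up to constant factors, one from above and one from below.

\subsection{Packed Prefix Sums}

When there are very few events and their rates lie in a small range, all prefix sums of the rounded rates fit in a constant number of words. They can then be updated and searched together, by the standard word-parallel techniques of \cite{FW,PD}. For $x\ge1$, we write $\hat x=2^{\lfloor\log x\rfloor}$, and we put $\hat0=0$. Thus $x/2\le\hat x\le x$.

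\begin{lemma}[Packed Prefix Sums]
\label{lem:packed}
Let $\ell=O(\log w)$. There is a constant-time structure for at most $\ell$ events with rates in $[1,2^{2\ell})$ that uses $O(\ell)$ cells and is initialized in $O(\ell)$ time.
\end{lemma}

\begin{proof}
We keep $\ell$ slots with rates $x_1,\dots,x_\ell$, where a free slot has rate $0$, together with a stack of the free slots and the total rate. Let $P_i=\hat x_1+\dots+\hat x_i$, which is below $2^{3\ell}$, and let $P_0=0$. With fields of $f=3\ell+1$ bits, we store
\[
P=\sum_{i=1}^{\ell}P_i\,2^{(i-1)f}\qquad\text{and}\qquad I=\sum_{i=1}^{\ell}2^{(i-1)f}.
\]
Both have $O(\log^2w)=O(w)$ bits. When $\hat x_i$ changes by $\delta$, we clear the lowest $i-1$ fields in a copy of $I$, multiply by $\delta$, and add the result to $P$.

To draw a slot, take $v$ uniformly from $\{0,\dots,P_\ell-1\}$. Field $i$ of $(2^{3\ell}+v)I-P$ holds $2^{3\ell}+v-P_i$, whose top bit is set exactly when $P_i\le v$. Shift right by $3\ell$ positions, mask with $I$, and multiply by $I$. Field $\ell$ of the product is the number $j$ of indices $i\ge 1$ with $P_i\le v$. We choose slot $j+1$, for which $P_j\le v<P_{j+1}$.

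Slot $i$ is chosen with probability $q(i)=\hat x_i/P_\ell$, and $p/2\le q\le2p$. Lemma~\ref{lem:bar} with $\nu=q$ and $\kappa=2$ completes the proof.
\end{proof}

\subsection{The Lending Bit Vector}
\label{sec:lending}

The next structure is needed only for Theorem~\ref{thm:inplace}. It stores $N$ bits. When many of them are ones, it can draw a one without favoring any of them too much. When few are ones, it offers the memory saved by compression to another structure. Keeping auxiliary information in compressible blocks is an idea from \cite{HK}. The pairing of blocks across a barrier is the technique of Katoh and Goto \cite{KG}, as used by Hagerup \cite{Hagerup}.

Here $w=\Theta(\log N)$, the constant $0<\varepsilon<1$ is fixed, and $N$ is larger than a suitable constant. Let $\lambda=\lceil\log N\rceil$, $K=30\lambda$ and $M=\lfloor N/K\rfloor$. We cut the vector into $M$ \emph{blocks} of $K$ bits, and store the fewer than $K$ remaining bits as they are. A block is \emph{light} if it has at most $K/4$ ones, and \emph{heavy} otherwise. It is \emph{rich} if it has at least $K/32$ ones. Thus all heavy blocks and some light blocks are rich.

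A light block can be coded in $25\lambda$ bits. Cut it into $O(1)$ pieces of at most $(\varepsilon/2)\log N$ bits. Describe each piece by its number of ones, followed by its rank among the pieces of the same length with that many ones. If the block has $j\le K/4$ ones, the product of the binomial coefficients that bound these ranks is at most $\binom Kj\le2^{0.82K}$, since the binary entropy of $1/4$ is below $0.82$. The code therefore has at most $24.6\lambda+O(\log\log N)\le25\lambda$ bits. With tables of $O(N^\varepsilon)$ bits indexed by pieces and by their codes, we can encode a light block, decode it, count the ones of any block, and find its $j$th one, all in constant time.

The memory consists of $M$ \emph{frames} of $K$ bits. Let $\mu$ be the number of light blocks. The frames $1,\dots,\mu$ are called \emph{left} and the others \emph{right}. We keep an involution $\pi$ of $\{1,\dots,M\}$ with these properties:
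\begin{itemize}
\item frame $i$ holds block $\pi(i)$;
\item left frames hold light blocks, and right frames hold heavy blocks;
\item if $\pi(i)\ne i$, then exactly one of the frames $i$ and $\pi(i)$ is left.
\end{itemize}
A left frame $i$ contains the code of its block and five fields of $\lambda$ bits, called \emph{partner}, \emph{spill}, \emph{list}, \emph{position} and \emph{scratch}. Its partner field is $\pi(i)$ if $\pi(i)\neq i$, and $0$ otherwise. A right frame $j$ with $\pi(j)=j$ contains its block unchanged. If $\pi(j)=i\ne j$, then the first $\lambda$ bits of the block are moved to the spill field of frame $i$, and are replaced by the number $i$.

Finally, we keep the numbers of the rich light blocks in an array of length $\rho\le\mu$. Its $a$th entry is the list field of frame $a$. The place of a block in this array is recorded in the position field of the frame that holds the block. The values $\mu$, $\rho$ and the number of ones are stored separately.

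\begin{lemma}[Lending Bit Vector]
\label{lem:lending}
A vector of $N$ bits, of which $y$ are ones, can be stored in $N+O(\log N)$ bits and a read-only table of $O(N^\varepsilon)$ bits so that:
\begin{itemize}
\item[(a)] reading $O(\log N)$ consecutive bits, and changing one bit, take worst-case constant time;
\item[(b)] when $y\ge N/16$, a distribution $\nu$ on the positions of the ones is available, with $\nu(i)\le2048/N$ for all $i$;
\item[(c)] when $y\le N/8$, the structure contains $\lfloor N/100\rfloor$ bits of scratch memory, of which any $O(\log N)$ consecutive bits can be read or written in constant time. A change of the vector preserves the scratch memory if $y\le N/8$ holds before and after it.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For a left frame, $\pi$ is given by the partner field. For a right frame $j$, read its first $\lambda$ bits as a number $i$. If $1\le i\le\mu$ and the partner field of frame $i$ is $j$, then $\pi(j)=i$. Otherwise $\pi(j)=j$. The test cannot succeed by accident, since partner fields always tell the truth. Block $x$ is in frame $\pi(x)$, so it can be recovered in constant time.

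To change a bit of block $x$, we first remove $x$ from the array of rich light blocks, if it is there. If the block stays light or stays heavy, we simply rewrite it. Otherwise $\mu$ changes by one, and one frame $z$ changes sides. If $z$ becomes right, its list field is not in use, because the array now contains only light blocks other than $x$.

The set $T=\{x,z,\pi(x),\pi(z)\}$ is closed under $\pi$. We read the blocks with numbers in $T$, along with their position fields. Outside $T$, no block changes type and no frame changes sides, so $\pi$ still matches the light blocks with the left frames there. In total, the light blocks and the left frames are equally many after the change, so they are also equally many within $T$. Hence, within $T$, the heavy blocks whose number is a left frame are as many as the light blocks whose number is a right frame. We pair these with each other, make the other elements of $T$ fixed points of $\pi$, and rewrite the at most four frames in $T$. A frame that stays left keeps its list and scratch fields, and each position field moves with its block.

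In either case, we finish by appending $x$ to the array if it is now light and rich. All this takes constant time.

(b) The rich blocks are the $\rho$ blocks in the array and the blocks $\pi(\mu+1),\dots,\pi(M)$. Let $D=\rho+M-\mu$ be their number. We choose one of them uniformly, and then one of its ones uniformly. A one in a rich block with $j$ ones has probability $1/(Dj)$, and every other position has probability $0$. So $\nu$ is available.

The blocks that are not rich contain at most $N/32$ ones, and there are fewer than $K\le N/64$ bits outside the blocks. The rich blocks thus contain at least $N/64$ ones, and $D\ge N/(64K)$. Since $j\ge K/32$, we get $\nu(i)\le2048/N$.

(c) There are at most $(N/8)/(K/4)=N/(2K)$ heavy blocks. Hence $\mu\ge N/(2K)-1\ge N/(3K)$, and the first $\lfloor N/(3K)\rfloor$ frames are left. Their scratch fields contain $\lambda\lfloor N/(90\lambda)\rfloor\ge N/100$ bits. The procedure in (a) preserves these fields as long as the frames stay left.
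\end{proof}

\section{Multilevel Methods}
\label{sec:multi}

We first reduce the general problem to Lemma~\ref{lem:packed}, which gives worst-case constant time. We then build a second structure, whose index is small enough to fit in the memory offered by Lemma~\ref{lem:lending}.

\subsection{Exponential grouping}

After dividing by $r_{min}$, the rates lie in $[1,2^g)$, where
\[
g=\left\lfloor\log\frac{r_{max}}{r_{min}}\right\rfloor+1.
\]
As in \cite{HMM,MVN,Slepoy,DBB}, \emph{group} $j$ consists of the events with rate in $[2^j,2^{j+1})$, for $0\le j<g$. We keep each group in a dynamic array, along with its size $n_j$ and its total rate $R_j$. We also keep $R$ and one dynamic array of all events. This takes $O(N+g)$ cells and worst-case constant time per update. For an event $e$ in group $j$, we have
\begin{equation}
\label{eq:mean}
\frac{r(e)}2\le\frac{R_j}{n_j}\le2\,r(e).
\end{equation}

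\subsection{Bands of Groups}

Only about $\log N$ consecutive groups can matter at any moment. This observation is familiar from \cite{HMM,MVN}, and cutting the groups into fixed runs in order to exploit it appears, for subset sampling, in \cite{DIPS}. What we add is that the relevant groups supply both distributions that Lemma~\ref{lem:bar} asks for.

Suppose there are never more than $n$ events, and choose $\ell$ with $2^\ell\ge2n$. \emph{Band} $\beta$ consists of the groups $\beta\ell,\dots,\beta\ell+\ell-1$. Each band stores its total rate and has an \emph{inner structure}. The events of the inner structure are the nonempty groups of the band, where group $j$ has rate $R_j/2^{\beta\ell}$. There are at most $\ell$ of them, and their rates lie in $[1,n2^\ell)\subseteq[1,2^{2\ell})$.

\begin{lemma}
\label{lem:bands}
Suppose there is a constant-time structure for at most $\ell$ events with rates in $[1,2^{2\ell})$, with $O(\ell)$ cells and $O(\ell)$ initialization time. If $2^\ell\ge2n$, then there is a constant-time structure for $N\le n$ events with rates in $[1,2^g)$, with $O(N+g+\ell)$ cells and $O(g+\ell)$ initialization time.
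\end{lemma}

\begin{proof}
There are $\lceil g/\ell\rceil$ bands, which gives the bounds on space and initialization. An update changes at most two groups, and so causes $O(1)$ updates of inner structures.

To sample, compute $\beta=\lfloor\lfloor\log R\rfloor/\ell\rfloor$. Let $H$ be the set of events in bands $\beta-1$ and $\beta$, where a band that does not exist counts as empty, and let $R_H$ be their total rate. No rate exceeds $R$, so the bands above $\beta$ are empty. An event $e\notin H$ therefore satisfies
\begin{equation}
\label{eq:small}
r(e)<2^{(\beta-1)\ell}\le\frac R{2^\ell}\le\frac R{2N}.
\end{equation}
Summing over these events gives $R_H\ge R/2$.

We define $\nu$ by choosing one of the two bands in proportion to its total rate, then a group by means of the inner structure of that band, and then a uniform event of that group. So $\nu$ vanishes outside $H$, and for $e\in H$ in group $j$,
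\[
\nu(e)=\frac{R_j}{R_H\,n_j}.
\]
By \eqref{eq:mean} and $R/2\le R_H\le R$, we have $p(e)/2\le\nu(e)\le4p(e)$ on $H$. Next, let
\[
q(e)=\frac{\nu(e)}2+\frac1{2N},
\]
the even mixture of $\nu$ and the uniform distribution on $\mathbb E$. On $H$, we have $p\le2\nu\le4q$. Outside $H$, \eqref{eq:small} gives $p\le1/(2N)\le q$. Both $q$ and $\nu$ are available, so Lemma~\ref{lem:bar} applies with $\kappa=4$.
\end{proof}

Two applications of this lemma are enough to reach a problem that fits in a constant number of words.

\begin{thm}[Bands of Groups]
\label{thm:bands}
In the real model and in the word model, an Event Set of any size $N$, with arbitrary rates in $[r_{min},r_{max}]$, can be maintained so that:
\begin{itemize}
\item[(a)] an event is sampled with distribution exactly $p$ in worst-case constant time;
\item[(b)] insertions, deletions and changes of rate are deterministic and take worst-case constant time;
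\item[(c)] the space is $O(N+g+w)$ cells, and the empty structure is built in $O(g+w)$ time, where $g=\lfloor\log(r_{max}/r_{min})\rfloor+1$. In the word model, the space is $O(N+w)$ words.
\end{itemize}
\end{thm}

\begin{proof}
Let $\ell_1=w+1$ and $\ell_2=\lceil\log(2\ell_1)\rceil$. Since $\ell_2=O(\log w)$, Lemma~\ref{lem:packed} gives a constant-time structure for at most $\ell_2$ events with rates in $[1,2^{2\ell_2})$.

Apply Lemma~\ref{lem:bands} with $n=\ell_1$, $\ell=\ell_2$, and $2\ell_1$ groups. We obtain a constant-time structure for at most $\ell_1$ events with rates in $[1,2^{2\ell_1})$, with $O(\ell_1)$ cells and $O(\ell_1)$ initialization time. Now apply Lemma~\ref{lem:bands} again, with $n=2^w$, $\ell=\ell_1$, and $g$ groups. This gives (a), (b) and (c).

In the word model, $g=b=O(w)$. Every rate or total in an inner structure is a sum of original rates divided by a power of two that is at most $2^{O(w)}$. It is therefore stored exactly as a fixed-point number of $O(w)$ bits, and all probabilities that occur are quotients of $O(w)$-bit integers.
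\end{proof}

\subsection{Tree of Rounded Rates}
\label{sec:rounded}

For the rest of this section, we work in the word model with $w=\Theta(\log N)$ and $1\le b=O(\log N)$. The events are numbered $1,\dots,N$, the number $N$ is fixed, and an absent event has rate $0$. The constants $\varepsilon$ and the parameter $\lambda$ are as in Section~\ref{sec:lending}. We may assume that $N$ is large, since for bounded $N$ one die and a scan of the rates suffice.

Let $\len(x)$ be the number of binary digits of an integer $x$, with $\len(0)=0$. It determines $\hat x$. Every sum of rates has length at most $L=b+\lambda$, so a length can be written in $O(\log\log N)$ bits. Put
\[
k=\left\lfloor\frac{\eta\log N}{\log\log N}\right\rfloor.
\]
We use a constant number of tables, each indexed by $O(k\log\log N)$ bits and with entries of $(\log N)^{O(1)}$ bits. For a small enough constant $\eta>0$, each table has at most $N^{\varepsilon/2}$ entries, and together they take $O(N^\varepsilon)$ bits.

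The first table contains, for each list of $k$ lengths, the sum $S$ of the corresponding rounded weights and, if $S>0$, an Alias table \cite{Walker,Vose} for them. The Alias table has $k$ buckets of $S$ units. A weight $x$ owns $kx$ units, and each bucket has at most two owners. So one die with $kS$ faces selects an entry of the list exactly in proportion to its weight.

We describe an \emph{index} that covers the events $1,\dots,a$, which we call \emph{active}. The number $a$ will vary over time.

\paragraph*{Storing the rates}
We cannot afford to store the length of each rate separately. Instead, we split a rate into its \emph{leading bit} $u$, a \emph{head} $h$ of $t$ bits, and a \emph{tail} $\tau$ of $b-1-t$ bits:
\[
r=u\,2^{b-1}+h\,2^{b-1-t}+\tau,\qquad t=\min\{b-1,\lceil\log(2bk)\rceil\}.
\]
The leading bits are kept in a Lending Bit Vector. The heads and the tails are kept in two packed arrays. A \emph{run} consists of $k$ consecutive events, and the last run is padded with events of rate $0$, at a cost of $O(\log N)$ bits.

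If $t=b-1$, there are no tails, and $(u,h)$ determines $\len(r)$. Suppose now that $t<b-1$, so that $2^t\ge2bk$. We give each event a \emph{symbol}:
\[
h\ \text{ if }h\ne0,\qquad(0,\len(\tau))\ \text{ if $h=0$ and the event is active},\qquad(0,0)\ \text{ otherwise}.
\]
The symbol determines $h$. For an active event, the symbol and $u$ determine $\len(r)$. The number of possible sequences of symbols in a run is at most
\[
(2^t+b)^k\le2^{tk}\left(1+\frac1{2k}\right)^k<2^{tk+1}.
\]
We fix an injective code of $tk+1$ bits for these sequences. A run that has an active event is stored in coded form: $tk$ bits of its code replace its heads, and one \emph{overflow bit} goes to the index. A run without active events keeps its plain heads, and its overflow bit is $0$. The value of $a$ tells us which form a run has.

With tables, we can encode or decode a run in constant time. We can thus read or change a symbol in constant time. For either value of $t$, a further table gives the list of the $k$ lengths of the rates in a run, with $0$ for the inactive events.

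\paragraph*{The tree}
The events are the leaves of a tree of height six. Each node $x$ has a weight $W(x)$. An active event has weight $\hat r$, and an inactive event has weight $0$. For any other node, $S(x)$ is the sum of the weights of its children, and $W(x)=\widehat{S(x)}$. From the bottom, the levels are as follows.
\begin{itemize}
\item Each run is a node. The parents of the runs have $k$ consecutive children each, and so do their parents, which we call \emph{top nodes}. There are $n=\lceil N/k^3\rceil$ top nodes. Missing children have weight $0$.
\item For $1\le j\le L$, the top nodes whose weight has length $j$ are the children of a \emph{group node}. They are listed in an array of fixed capacity $n$, whose current size is stored, and each of them stores its position in the array. Top nodes of weight $0$ have no parent.
\item The $L\le k^2$ group nodes are joined to the root by two levels of nodes with at most $k$ children each.
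\end{itemize}
The index stores these arrays, sizes and positions, the overflow bits, and $\len(W(x))$ for each node $x$ other than the leaves. On each level, the lengths are stored consecutively. An array entry or a position that falls out of use is reset to $0$.

\begin{lemma}[Tree of Rounded Rates]
\label{lem:index}
The index occupies $Z=O(N(\log\log N)^3/\log N)$ bits, and:
\begin{itemize}
\item[(a)] when $a=0$, all bits of the index are $0$, and rates are read and changed without access to it;
\item[(b)] reading a rate, changing a rate, and increasing or decreasing $a$ by one take worst-case constant time;
\item[(c)] when $a=N$ and $R>0$, a distribution $q$ with $p/64\le q\le64p$ is available.
\end{itemize}
\end{lemma}

\begin{proof}
The lengths and overflow bits take $O((N/k+L)\log\log N)$ bits. The arrays, sizes and positions take $O(Ln\lambda)=O(N(\log\log N)^3/\log N)$ bits.

(a) All weights are $0$, all arrays are empty, and all runs are in plain form.

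(b) A rate is assembled from its leading bit, its head or symbol, and its tail. Each of the other operations changes at most one leading bit, one tail and one run, and the weight of at most one leaf. We recompute the weights of the three nodes above that leaf, with one lookup in the first table for each. If the weight of the top node changes, it moves from one array to another, or it enters or leaves an array. At most two group nodes are affected. For a group node, $S$ is the size of its array times the common weight of its children. We recompute the weights of these group nodes and of their ancestors.

(c) Start at the root, and repeatedly move to a child with probability proportional to its weight. At a group node this is a uniform choice from an array. At every other node it is a draw from an Alias table. If $r(e)=0$, then $q(e)=0$. Otherwise, let $x_0,\dots,x_6=e$ be the path from the root to $e$. Then
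\[
q(e)=\prod_{i=1}^{6}\frac{W(x_i)}{S(x_{i-1})}=\frac{W(e)}{S(x_0)}\prod_{i=1}^{5}\frac{W(x_i)}{S(x_i)}.
\]
This is a quotient of $O(w)$-bit integers and can be computed in constant time. We have $r(e)/2\le W(e)\le r(e)$, and each factor of the last product lies in $[1/2,1]$. Each of the six levels below the root loses at most half of the total weight by rounding, so $R/64\le S(x_0)\le R$. The bounds on $q$ follow.
\end{proof}

\subsection{The In-Place method}

Let $y$ be the number of rates with leading bit $1$. If $y$ is large, uniform proposals are good enough, and we need no index. If $y$ is small, there is room for the index inside the vector of leading bits. A static distinction of this kind, between inputs that suit rejection and inputs that can be compressed, underlies the one-bit structure of Bringmann and Larsen \cite{BL}. In our setting, $y$ can move back and forth between the two cases, and we never have time to rebuild. We therefore make the progress of the construction of the index a function of $y$.

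For large $N$, we have $Z\le\lfloor N/100\rfloor$. We say that the structure is at \emph{stage} $s\in\{0,\dots,2N\}$ if the following holds.
\begin{itemize}
\item If $s\le N$, then $a=0$, and the first $\min\{s,Z\}$ bits of the scratch memory are $0$.
\item If $s\ge N$, then $a=s-N$, and the first $Z$ bits of the scratch memory hold the index.
\end{itemize}
By Lemma~\ref{lem:index}(a), the two descriptions agree at $s=N$. Stage $0$ needs no scratch memory. Between operations, we keep the structure at stage
\[
\sigma(y)=\min\{2N,\ \max\{0,\ 4N-32y\}\}.
\]
Note that $\sigma(y)>0$ implies $y<N/8$, and that $y\le N/16$ implies $\sigma(y)=2N$.

\begin{thm}[In-Place method]
\label{thm:inplace}
Fix $\varepsilon>0$, and let $w=\Theta(\log N)$ and $1\le b=O(\log N)$. In the word model, $N$ rates in $\{0,\dots,2^b-1\}$ can be maintained so that:
\begin{itemize}
\item[(a)] an event is sampled with distribution exactly $p$ in worst-case constant time;
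\item[(b)] reading and changing a rate are deterministic and take worst-case constant time;
\item[(c)] the structure occupies $Nb+O(\log N)$ bits, besides a read-only table of $O(N^\varepsilon)$ bits that depends only on $N$, $b$ and $\varepsilon$. The structure and the table are built in $O(N)$ time.
\end{itemize}
\end{thm}

\begin{proof}
(a) We keep $R$ exactly, so the values of $p$ can be computed in constant time. If $y\le N/16$, then all events are active. We apply Lemma~\ref{lem:bar} with $\kappa=64$, taking both $q$ and $\nu$ to be the distribution of Lemma~\ref{lem:index}(c).

If $y>N/16$, let $q$ be uniform on $\{1,\dots,N\}$, and let $\nu$ be the distribution of Lemma~\ref{lem:lending}(b). Since $R\ge y2^{b-1}>N2^{b-5}$, every event has $p(e)\le32/N=32q(e)$. If $\nu(e)>0$, then $r(e)\ge2^{b-1}$, while $R<N2^b$. Hence $p(e)\ge1/(2N)$, and $\nu(e)\le2048/N\le4096\,p(e)$. We apply Lemma~\ref{lem:bar} with $\kappa=4096$.

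(b) Reading is covered by Lemma~\ref{lem:index}. While the scratch memory exists, we can move to an adjacent stage in constant time: such a move clears one bit, activates one event, deactivates one event, or does nothing.

Suppose a change of rate takes $y$ to $y'$. Then $|y-y'|\le1$, so $|\sigma(y)-\sigma(y')|\le32$. We proceed in three steps.
\begin{enumerate}
\item Lower the stage to $s=\min\{\sigma(y),\sigma(y')\}$. If any move is made, then $\sigma(y)>0$, so the scratch memory exists.
\item Change the rate as in Lemma~\ref{lem:index}, and adjust $R$. If $s>0$, both $y$ and $y'$ are below $N/8$, so changing the leading bit preserves the scratch memory, by Lemma~\ref{lem:lending}(c). If $s=0$, the scratch memory is not in use.
\item Raise the stage to $\sigma(y')$. If any move is made, then $\sigma(y')>0$, so the scratch memory exists.
\end{enumerate}
There are at most $32$ moves, so the time is constant.

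(c) The leading bits take $N+O(\log N)$ bits, and this includes the index. The heads take $Nt+O(\log N)$ bits, and the tails $N(b-1-t)$ bits. The values $R$ and $s$, the parameters, and the working registers take $O(\log N)$ bits.

We may assume $\varepsilon<1$. The tables have $O(N^{\varepsilon/2})$ entries and are built in $O(N)$ time. We start with all rates $0$, so that all blocks are light and $\pi$ is the identity. We move from stage $0$ to stage $2N$, and then set the rates one at a time.
\end{proof}

Since the rates can be read back, no structure with these operations can use fewer than $Nb$ bits.

\section{Sampling with Fair Bits}
\label{sec:bits}

Our worst-case bounds count the roll of a die as one step. We now replace the dice by uniform random words, and show that the resulting loss is as small as it can be. We also show that the restriction $b=O(w)$ in the word model is necessary. In both lower bounds, the state of the structure is a deterministic function of the updates, as it is in our methods.

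\begin{thm}
\label{thm:bits}
In the word model:
\begin{itemize}
\item[(a)] with uniform $w$-bit words as the only source of randomness, the structures of Theorems~\ref{thm:bands} and~\ref{thm:inplace} remain exact, and there is a constant $C$ such that, for every integer $j\ge1$, a sample takes more than $Cj$ steps with probability at most $2^{-jw}$;
\item[(b)] with the same source and the two rates $1$ and $2$, every exact method needs more than $j$ random words with probability at least $2^{-jw}$;
\item[(c)] if $b$ is allowed to be arbitrary and dice have at most $2^{cw}$ faces, every exact method needs at least $b/(cw)$ rolls in the worst case.
\end{itemize}
\end{thm}

\begin{proof}
(a) A sample rolls at most $A$ dice, for a constant $A$. To simulate a die with $d$ faces, take $m=O(w)$ with $2^m\ge Ad2^w$, and draw a uniform $m$-bit integer $X$. If $X<d\lfloor2^m/d\rfloor$, return $X\bmod d$, and otherwise try again. The result is uniform. Conditionally on the past, each attempt fails with probability at most $2^{-w}/A$.

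There are at most $A^j$ ways to assign the first $j$ failures to the dice. For each assignment, $j$ specified attempts must fail, which has probability at most $(2^{-w}/A)^j$. So $j$ failures occur with probability at most $2^{-jw}$. With fewer than $j$ failures, the time is $O(j)$.

(b) Whether the method stops within $j$ random words, and what it then returns, is determined by the first $j$ words. The probability that it needs more is therefore a multiple of $2^{-jw}$. If this probability were $0$, then $1/3$ would be a multiple of $2^{-jw}$, which is false.

(c) With at most $j$ rolls, every possible output has probability at least $2^{-cjw}$. For the rates $1$ and $2^b-1$, one output has probability $2^{-b}$. Hence $cjw\ge b$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The guarantee of the Alias method, an exact sample in a bounded number of steps, extends to arbitrary updates that also take a bounded number of steps. For rates of $O(\log N)$ bits, it costs only a constant number of additional words and a small table that is independent of the rates. Both results rest on the fact that, once the total rate is known exactly, distributions that are correct up to constant factors can be turned into exact samples in a fixed number of rounds.

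Our results are asymptotic. We have made no experiments and have not optimized the constants, which are large for the In-Place method. It remains open whether the table in Theorem~\ref{thm:inplace} can be avoided, and whether its $O(\log N)$ additional bits can be brought down to the single bit that suffices for static sampling in expected constant time. It would also be interesting to remove the term $g$ from the space in the real model, where it is the only reason why $r_{max}$ must be known in advance.

\end{document}
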